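# Online Bidding Determines the Approximability of Adaptive Submodular Budget Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive budget allocation, an advertiser buys slots of media one by one and observes their effect. Hatano, Fukunaga, and Kawarabayashi modeled this task by adaptive submodular functions over an integer lattice. They stated a $(1-1/e)$-approximation guarantee for a greedy policy that ignores feedback while it buys a block of slots. We ask how much the ignored feedback is worth, and whether an efficient policy can exploit it. Its worst-case worth is exactly the randomized competitive ratio $\beta$ of online bidding on the prices of the blocks. The greedy policy achieves ratio $1-e^{-1/\beta}$, and for every list of prices, no policy with polynomially many oracle queries does better. The approximation threshold of the problem is therefore $\alpha=1-e^{-1/e}\approx0.308$. If the budget may never be exceeded, the threshold is $\alpha/(1+\alpha)\approx0.235$. Both hardness results hold with unit costs.

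## 1 Introduction

Consider an advertiser who plans a campaign on some medium. She can reserve a block of slots at once, or she can buy the slots one at a time and pull out when the feedback tells her to. How much is the option of pulling out worth, and can an efficient algorithm collect this value?

The question belongs to the *budget allocation problem*, which Alon, Gamzu, and Tennenholtz [2012] formulated after the work of Kempe, Kleinberg, and Tardos [2003] on influence maximization. Soma et al. [2014] observed that its objective is submodular over an integer lattice, and gave a non-adaptive $(1-1/e)$-approximation for all monotone functions of this kind. Such functions allow a late slot of a medium to be more effective than an early one, so greedy algorithms for them buy blocks of slots. For set functions, where there are no blocks, Golovin and Krause [2011] introduced *adaptive submodularity*. They proved that the ratio $1-1/e$ then holds even against adaptive policies.

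Hatano, Fukunaga, and Kawarabayashi [2016] combined the two notions. Their *insensitive* greedy policy repeatedly buys the block with the best expected gain per price, and consults feedback only between blocks. They stated the ratio $1-1/e$ when the budget must hold in expectation, and $(e-1)/(2e)$ when it must always hold. Both statements rest on their Lemma 2, according to which no policy gains more per unit of expected cost than the best block does. In effect, the lemma says that the option of pulling out is worthless.

However, the option has value. Take one customer and one medium with two unit-cost slots, which influence the customer with probabilities $1/2$ and $1$. Both blocks gain $1/2$ per unit of cost. Buying the second slot only after a failure gains $1$ at expected cost $3/2$, which is better by a factor of $4/3$. The proof of the lemma overlooks that the length of a block can depend on what happens inside it. This leaves open how large the factor can be, and which approximation ratios are attainable.

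### 1.1 Contributions

We answer both questions through *online bidding*. In that problem, a player submits increasing bids until one reaches an unknown target, and pays for all of them. Let $\beta(C)$ be its optimal randomized competitive ratio when bids and targets range over the list $C$ of block prices. Put $\alpha:=1-e^{-1/e}$.

- The option of pulling out is worth a factor of at most $\beta(C)$, and this is attained for every $C$ (see Lemmas 2 and 4).
- The insensitive greedy policy achieves ratio $1-e^{-1/\beta(C)}\ge\alpha$ (see Theorem 1). For every $C$, no policy with polynomially many queries does better, however it uses feedback (see Theorem 3).
- If the budget may never be exceeded, the optimal ratio over all instances is $\alpha/(1+\alpha)$ (see Theorems 2 and 4).
- In the bipartite influence model of Alon et al., the worst-case ratio of the insensitive greedy policy lies between $1-e^{-1/2}$ and $1/2$ (see Theorem 5).

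For media with $b$ unit-cost slots, the thresholds are as follows.

| $b$ | $1$ | $2$ | $3$ | $\to\infty$ |
|---|---|---|---|---|
| bidding ratio $\beta$ | $1$ | $4/3$ | $3/2$ | $e$ |
| threshold $1-e^{-1/\beta}$ | $0.632$ | $0.528$ | $0.487$ | $0.308$ |

Thus adaptivity and the integer lattice each preserve the ratio $1-1/e$, but their combination does not, even with two slots per medium. Theorems 3 and 4 of Hatano et al. fail, and no other efficient policy attains the ratios they state. Nevertheless, their first policy is optimal, and their second becomes optimal once the bias of its coin is changed. To our knowledge, no valid constant guarantee and no hardness beyond $1-1/e$ were known for their general model.

We use several earlier ideas. Randomized geometric bidding is folklore, and Chrobak et al. [2006] proved by duality that its ratio $e$ is optimal. Fujii and Sakaue [2019] defined an *adaptive submodularity ratio* $\gamma$ for set functions and derived the guarantee $1-e^{-\gamma}$. Our passage from Lemma 2 to Theorem 1 follows the same standard argument. Their ratio equals $1$ for adaptive submodular set functions, whereas our loss occurs despite adaptive submodularity. Hiding a good set from an oracle goes back to Nemhauser and Wolsey [1978]. A ratio of the form $a/(1+a)$, with $a=1-1/e$, appears in the non-adaptive greedy analysis of Cohen and Katzir [2008].

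### 1.2 Organization

Section 2 defines the model and online bidding. Section 3 analyzes the greedy policies, and Section 4 proves their optimality. Section 5 treats the bipartite influence model, and Section 6 closes with open questions.

## 2 Adaptive budget allocation and online bidding

### 2.1 Adaptive submodularity over an integer lattice

We use the model of Hatano et al. [2016]. Let $V$ be a finite set of media. Medium $v$ has $b(v)$ slots, and its first $i$ slots cost $C_v(i)$, where $0=C_v(0)<C_v(1)<\dots<C_v(b(v))$. We call $C_v$ the *price ladder* of $v$. An *allocation* is an integer vector $x$ with $0\le x\le b$, and it costs $c(x):=\sum_vC_v(x(v))$. The budget is $k$, and as in their paper we assume $C_v(b(v))\le k$ for all $v$. We write $\chi_v$ for the unit vector of $v$, $\vee$ for the componentwise maximum, and $z_+$ for $\max\{z,0\}$.

A *realization* $\phi$ is drawn from a known distribution with finite support. An allocation $x$ reveals a part $\psi_x$ of $\phi$. Nothing is revealed at $x=0$, and $\psi_y$ determines $\psi_x$ whenever $x\le y$. The objective $f(x)\ge0$ is a random variable determined by $\psi_x$, normalized so that $f(0)=0$. Define the random variable
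$$\Delta(v,i\mid x):=E[f(x\vee i\chi_v)-f(x)\mid\psi_x].$$

**Definition 1.** *The function $f$ is* adaptive monotone submodular *if, for every realization, $0\le\Delta(v,i\mid y)\le\Delta(v,i\mid x)$ holds for all $v$, $i$, and $x\le y$.*

All instances are required to have this property. A *policy* $\pi$ starts from $x=0$ and takes steps $x\leftarrow x\vee i\chi_v$, chosen on the basis of its observations and a private random seed. Its output is $x_\pi$, and its value is $f_{\rm avg}(\pi):=E[f(x_\pi)]$. Given the seed, the event that $\pi$ takes a particular step at $x$ is determined by $\psi_x$. Hence
$$f_{\rm avg}(\pi)=E\Big[\sum_{\text{steps }x\leftarrow x\vee i\chi_v\text{ of }\pi}\Delta(v,i\mid x)\Big].\tag{1}$$

A policy is *feasible* if $E[c(x_\pi)\mid\phi]\le k$ for every $\phi$. It is *strictly feasible* if $c(x_\pi)\le k$ always holds.

An algorithm accesses the instance through an oracle. A *query* consists of any realization and any allocation $x$, possibly over budget. The answer lists $\psi_x$, $f(x)$, and all values $\Delta(v,i\mid x)$ under that realization. The size of an instance is $n:=\sum_vb(v)$.

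### 2.2 Online bidding

Fix a ladder $C$ with $b$ slots. A *bid set* is a set $B\subseteq\{1,\dots,b\}$ that contains $b$. Against a target $j\ge1$, its elements are placed in increasing order until one is at least $j$. Let $B[j]$ be the set of placed bids, with $B[0]:=\emptyset$, and let $\mathrm{pay}(B,j):=\sum_{i\in B[j]}C(i)$. We define $\beta(C)$ as the least number for which some random bid set satisfies
$$E[\mathrm{pay}(B,j)]\le\beta(C)\,C(j)\quad\text{for all }j.$$

We write $\beta_b$ for the ratio of the unit-cost ladder $C(i)=i$. Then $\beta_2=4/3$, attained by choosing $\{1,2\}$ with probability $2/3$ and $\{2\}$ otherwise. Also $\beta_3=3/2$, attained by choosing $\{1,3\}$ or $\{2,3\}$ uniformly. A uniformly random target shows that both choices are optimal.

The next lemma is essentially known [Chrobak *et al.*, 2006]. We include a proof because we need the integral form. For $y>0$, let $i(y):=\max\{i:C(i)\le y\}$.

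**Lemma 1.** *There is a random bid set $B$ such that, for every $j$ and every nonnegative function $g$,*
$$E\Big[\sum_{i\in B[j]}g(i)\Big]\le\int_0^{eC(j)}g(i(y))\,\frac{dy}{y}.\tag{2}$$
*In particular, $\beta(C)\le e$. Moreover, $\beta_b\to e$ as $b\to\infty$.*

*Proof.* Let $Y:=\{e^{m+\xi}:m\in\mathbb Z\}$ with $\xi$ uniform on $[0,1)$, and let $B:=\{i(y):y\in Y\}\setminus\{0\}$. For $j\ge1$, the set $Y$ meets $[C(j),eC(j))$. Hence each element of $B[j]$ equals $i(y)$ for some $y\in Y$ below $eC(j)$. Since $Y$ has intensity $dy/y$, we obtain (2). Taking $g=C$ gives $\beta(C)\le e$.

For unit costs, take a target $\sigma\le b$ with $\Pr[\sigma>s]=1/\max\{s,1\}$ for $0\le s<b$. Its mean is at most $2+\ln b$. A bid set $i_1<\dots<i_m=b$ pays $\sum_l i_l/\max\{i_{l-1},1\}$ in expectation, where $i_0=0$. This is at least $e\ln b$, because $z\ge e\ln z$. □

## 3 Adaptive greedy policies

We begin with the replacement for Lemma 2 of Hatano et al. The idea is to treat the number of slots that a policy will eventually buy as the unknown target of online bidding.

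**Lemma 2.** *Let $\pi$ and $\pi^\star$ be policies with outputs $x$ and $x^\star$, and let $B_v$ be a bid set for each $v\in V$. Then*
$$f_{\rm avg}(\pi^\star)\le f_{\rm avg}(\pi)+E\Big[\sum_{v\in V}\ \sum_{i\in B_v[x^\star(v)]}\Delta(v,i\mid x)\Big].$$

*Proof.* Let $z(v)$ be the maximum of $x(v)$ and the elements of $B_v[x^\star(v)]$. We describe two policies that output $z$.

The first runs $\pi^\star$, then simulates $\pi$ from a fresh start while joining its steps to the current allocation, and finally raises each component to $z(v)$. By (1) and adaptive monotonicity, $E[f(z)]\ge f_{\rm avg}(\pi^\star)$.

The second runs $\pi$ and then simulates $\pi^\star$ slot by slot. Whenever $\pi^\star$ asks for a slot of $v$ beyond all bids placed on $v$ so far, this policy places the next bid $i\in B_v$ by joining $i\chi_v$ to its allocation. Its allocation always dominates that of $\pi^\star$, so it has the observations needed for the simulation. The bids placed on $v$ are exactly $B_v[x^\star(v)]$. Each is placed at some allocation $y\ge x$, and contributes $\Delta(v,i\mid y)\le\Delta(v,i\mid x)$ to (1). □

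### 3.1 Budget in expectation

The following is the first policy of Hatano et al. Ties are broken by any fixed rule.

> **Policy 1** Insensitive greedy policy
>
> 1. Set $x\leftarrow0$. While $c(x)<k$ and $x\ne b$, repeat Steps 2–4.
> 2. Among the pairs $(v,i)$ with $x(v)<i\le b(v)$, choose one that maximizes $\Delta(v,i\mid x)/C_v(i)$. Let $L:=C_v(i)-C_v(x(v))$.
> 3. If $c(x)+L>k$, stop with probability $1-(k-c(x))/L$.
> 4. Set $x(v)\leftarrow i$ and observe $\psi_x$.

This policy is feasible and never spends more than $2k$.

We regard money as time. An iteration that starts at $x$ occupies the interval $[c(x),c(x)+L)\cap[0,k)$. For $s$ in this interval, let $x_s:=x$, and let $\rho(s)$ be the maximum ratio in Step 2. If the loop ends before time $s$, let $x_s$ be the final allocation and let $\rho(s):=0$.

Let $\Gamma$ be the continuous function with $\Gamma(0)=0$ that has slope $\Delta(v,i\mid x)/L$ during each iteration and is constant afterwards. All these quantities depend only on $\phi$. Since $x_s$ is the output of a policy and $L\le C_v(i)$, (1) gives
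$$\Gamma'(s)\ge\rho(s),\qquad E[f(x_s)]\le E[\Gamma(s)],\qquad\text{value of the policy}=E[\Gamma(k)].\tag{3}$$

**Theorem 1.** *Let $\beta:=\max_v\beta(C_v)\le e$. For every feasible policy $\pi^\star$, Policy 1 has value at least $(1-e^{-1/\beta})f_{\rm avg}(\pi^\star)$.*

*Proof.* We have $\Delta(v,i\mid x_s)\le\rho(s)C_v(i)$ for all pairs $(v,i)$. Apply Lemma 2 with $x=x_s$, and average over optimal random bid sets drawn independently of everything else. With $G(s):=E[\Gamma(s)]$, we obtain
$$f_{\rm avg}(\pi^\star)\le G(s)+\beta\,E[\rho(s)\,c(x^\star)]\le G(s)+\beta k\,G'(s)\tag{4}$$
for all but finitely many $s$. The second inequality uses $E[c(x^\star)\mid\phi]\le k$ and (3). Hence $e^{s/(\beta k)}(f_{\rm avg}(\pi^\star)-G(s))$ is nonincreasing. Comparing $s=0$ with $s=k$ proves the claim. □

### 3.2 Strict budget

The second policy of Hatano et al. tosses a fair coin to decide whether to buy the best single medium. We use a biased coin.

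> **Policy 2** Strictly feasible policy
>
> 1. With probability $\alpha/(1+\alpha)$, output $b(v)\chi_v$ for a medium $v$ that maximizes $\Delta(v,b(v)\mid0)$.
> 2. Otherwise run Policy 1, allowing in Step 2 only the pairs with $c(x\vee i\chi_v)\le k$. Stop when no such pair exists.

Large blocks now become unavailable as the budget runs out. Geometric bidding spreads its payment over all scales, and the next lemma shows that the small scales compensate for this loss. Let
$$w(s):=\tfrac1e\,e^{-(1-s)/e},\qquad a(\gamma):=\gamma e^{1-\gamma}\le1.$$

**Lemma 3.** *For every $\gamma\in[0,1]$ and every nonincreasing step function $\rho\ge0$ on $[0,1)$,*
$$\int_0^{a(\gamma)}\!\!\int_0^1w(s)\,\rho(\min\{s,1-y\})\,ds\,dy\le e\gamma\int_0^1w(s)\rho(s)\,ds.$$

*Proof.* Assume $\gamma>0$ and write $a=a(\gamma)$. By linearity, we may assume that $\rho$ is the indicator of $[0,1-z)$. Let $W(z):=\int_{1-z}^1w=1-e^{-z/e}$, so that $W(1)=\alpha$. The inner integral equals $\alpha$ for $y>z$ and $\alpha-W(z)$ for $y<z$. Thus the claim becomes
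$$(e\gamma-\min\{a,z\})\,W(z)\le(e\gamma-a)\,\alpha.$$
This is clear if $z=0$ or $z\ge a$. Otherwise put $\lambda:=z/(e\gamma)$ and $q:=e^{-\gamma}$, so that $0<\lambda<q<1$. The claim reads $(1-\lambda)(1-q^\lambda)\le(1-q)\alpha$. Since $r\mapsto r^\lambda$ is concave and $\lambda^\lambda\ge e^{-1/e}$,
$$\frac{1-q^\lambda}{1-q}\le\frac{1-\lambda^\lambda}{1-\lambda}\le\frac{\alpha}{1-\lambda}.\qquad\square$$

**Theorem 2.** *Policy 2 is strictly feasible. For every feasible policy $\pi^\star$, it has value at least $\frac{\alpha}{1+\alpha}f_{\rm avg}(\pi^\star)$.*

*Proof.* Strict feasibility is immediate. Scale the costs so that $k=1$. Define $x_s$, $\rho$, and $\Gamma$ for the greedy branch as before, so that (3) holds. As $x$ grows, the set of allowed pairs shrinks and their gains do not increase. Hence $\rho$ is nonincreasing.

Let $M:=\max_v\Delta(v,b(v)\mid0)$. By Definition 1, every $\Delta(v,i\mid x)$ is at most $M$. Suppose further that $C_v(i)\le y\le1$, and put $s':=\min\{s,1-y\}$. At $x_{s'}$, the pair $(v,i)$ is either allowed or already bought. Therefore
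$$\Delta(v,i\mid x_s)\le\Delta(v,i\mid x_{s'})\le y\,\rho(s').\tag{5}$$

Let $\gamma_v:=C_v(x^\star(v))$, so that $E[\sum_v\gamma_v\mid\phi]\le1$. Apply Lemma 2 with $x=x_s$ and the bid sets of Lemma 1. In (2), use (5) for $y\le a(\gamma_v)$ and the bound $M$ for larger $y$. The latter range contributes at most $M\ln(e\gamma_v/a(\gamma_v))=M\gamma_v$. Hence
$$f_{\rm avg}(\pi^\star)\le M+E\Big[\Gamma(s)+\sum_v\int_0^{a(\gamma_v)}\rho(\min\{s,1-y\})\,dy\Big].$$
Multiply by $w(s)$ and integrate over $s$. Lemma 3 gives
$$\alpha f_{\rm avg}(\pi^\star)\le\alpha M+E\Big[\int_0^1(w\Gamma+ew\rho)\,ds\Big].$$
Since $(ew)'=w$ and $\rho\le\Gamma'$, the integrand is at most $(ew\Gamma)'$. The integral is thus at most $\Gamma(1)$. Policy 2 has value $(\alpha M+E[\Gamma(1)])/(1+\alpha)$, which completes the proof. □

Both policies use $O(n)$ queries.

## 4 Optimality of the greedy policies

### 4.1 A medium on which pulling out is most profitable

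We first turn a worst-case target for online bidding into a reward process. Here $Z_i$ is the reward of the first $i$ slots, and $\tau$ is the slot after which a signal to stop appears. After $s$ slots, one knows $\tau_s:=\min\{\tau,s+1\}$.

**Lemma 4.** *For every ladder $C$ with $b$ slots, there are random variables $\tau\in\{1,\dots,b\}$ and $0=Z_0\le Z_1\le\dots\le Z_b$, with each $Z_s$ determined by $\tau_s$, such that:*

*(a) for each $i$ and each value of $\tau$, $E[Z_i-Z_s\mid\tau_s]$ is nonincreasing in $s\in\{0,\dots,i\}$;*

*(b) $E[Z_i]\le C(i)$ for each $i$;*

*(c) $E[Z_\tau]\ge\beta(C)\,E[C(\tau)]$.*

*Proof.* Write $\beta=\beta(C)$. By the minimax theorem, there is a probability vector $\mu$ with $\sum_j\mu_j\,\mathrm{pay}(B,j)/C(j)\ge\beta$ for all $B$. Let $\Pr[\sigma=j]$ be proportional to $\mu_j/C(j)$. Then $E[\mathrm{pay}(B,\sigma)]\ge\beta E[C(\sigma)]$ for all $B$.

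Let $m$ be the largest possible value of $\sigma$, and let $\bar S_s:=\Pr[\sigma>s]$. Define
$$D_0:=0,\qquad D_i:=\min_{0\le s<i}\{D_s+\bar S_s\,C(i)\}\quad(1\le i\le m).$$
A bid that follows the bid $s$ is placed exactly when $\sigma>s$. Hence $D_m$ is the expected payment of some bid set, and $D_m\ge\beta E[C(\sigma)]$. The sequence $D_i$ is strictly increasing, because $C$ is strictly increasing and $\bar S_s>0$ for $s<m$. In particular, $D_i-D_s\le\bar S_sC(i)$ holds for all $0\le s\le m$ and $1\le i\le m$.

*Convexification.* Take the lower convex envelope of the points $(D_s,\bar S_s)$, $0\le s\le m$, and let $S_s$ be its value at $D_s$. Then $S_s\le\bar S_s$, $S_0=1$, and $S_m=0$. The points lie on or above each line $d\mapsto(D_i-d)/C(i)$, and hence so does the envelope. That is,
$$D_i-D_s\le S_s\,C(i).\tag{6}$$
Taking $i=m$ shows that $S_s>0$ for $s<m$. By convexity, $S_s$ is therefore strictly decreasing, and
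$$\theta_s:=\frac{D_s-D_{s-1}}{S_{s-1}-S_s}$$
is positive and nondecreasing in $s$. Define $\tau$ by $\Pr[\tau>s]=S_s$. Then $E[C(\tau)]\le E[C(\sigma)]$.

*Rewards.* Put $p_s:=S_s/S_{s-1}$ and $r_s:=(1-p_s)\theta_s=(D_s-D_{s-1})/S_{s-1}$. For each $i\le m$, set $a_i(i):=0$, and for $s=i,\dots,1$ define
$$d_s(i):=(a_s(i)-\theta_s)_+,\qquad a_{s-1}(i):=r_s+p_sa_s(i)+(1-p_s)d_s(i).\tag{7}$$
Equivalently,
$$a_{s-1}(i)=p_sa_s(i)+(1-p_s)\max\{\theta_s,a_s(i)\}.\tag{8}$$
Thus $a_{s-1}(i)\ge a_s(i)\ge d_s(i)\ge0$. The recursion is monotone, so $a_s(i)$ and $d_s(i)$ are nondecreasing in $i$. Also $d_s(s)=0$. For $i\le m$, let
$$Z_i:=\begin{cases}r_1+\dots+r_i&\text{if }i<\tau,\\ r_1+\dots+r_\tau+d_\tau(i)&\text{if }i\ge\tau,\end{cases}$$
and for $i>m$ let $Z_i:=Z_m$. This sequence is nondecreasing, and $Z_s$ is determined by $\tau_s$. It suffices to check (a) and (b) for $i\le m$.

By backward induction with (7), $E[Z_i-Z_s\mid\tau_s]=a_s(i)$ when $s<\tau$. When $s\ge\tau$, it equals $d_\tau(i)-d_\tau(s)$. The monotonicity properties above now give (a).

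For (b), let $l$ be the largest $s\in\{1,\dots,i\}$ with $a_s(i)\ge\theta_s$, or let $l=0$ if there is none. Note that $l<i$. For $s>l$ we have $d_s(i)=0$, so $S_{s-1}a_{s-1}(i)=D_s-D_{s-1}+S_sa_s(i)$. Summing over $s$ gives $S_la_l(i)=D_i-D_l$, and (6) yields $a_l(i)\le C(i)$. For $1\le s\le l$ we have $\theta_s\le\theta_l\le a_l(i)$, so (8) gives $a_l(i)=a_{l-1}(i)=\dots=a_0(i)=E[Z_i]$.

Finally, $E[Z_\tau]=\sum_sS_{s-1}r_s=D_m\ge\beta E[C(\tau)]$, which is (c). □

### 4.2 Budget in expectation

We hide the media of Lemma 4 among media that have the same expected gains but give no signal. A cheap hidden key tells the two kinds apart. The key changes no value of $\Delta$, so it is compatible with adaptive submodularity.

Fix a ladder $C$ with $b$ slots, and let $\beta=\beta(C)$. Asymptotic notation refers to an integer $t\to\infty$. Put
$$\eta:=t^{-2},\qquad\kappa:=1-1/t,\qquad\ell:=\lfloor\sqrt t\rfloor,\qquad k:=\lceil(1+t^{-1/4})\,t^3/\beta\rceil.$$

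**Set functions.** Let $U$ be a set of $t^5$ elements, and let $T\subseteq U$ have $t$ elements. With $\omega(j):=\kappa^{\min\{j,\ell\}}(1-(j-\ell)_+/t)$, define for $A\subseteq U$
$$h_T(A):=\min\{\kappa,\ 1-\kappa^{|A\setminus T|}\omega(|A\cap T|)\},\qquad h_0(A):=\min\{\kappa,\ 1-\kappa^{|A|}\}.$$
On $\{0,\dots,t\}$, the function $\omega$ is nonnegative, and its decrements $\kappa^{\min\{j,\ell\}}/t$ are nonincreasing. Hence $h_T$ and $h_0$ are truncations of monotone submodular functions, and are themselves monotone submodular. Both equal $1/t$ on singletons, and $h_T(T)=1-o(1)$. Since $\omega(j)\le\kappa^j$, both equal $\kappa$ when $|A|\ge t\ln t$. Therefore
$$h_T(A)\ne h_0(A)\ \Longrightarrow\ |A|<t\ln t\ \text{ and }\ |A\cap T|>\ell.\tag{9}$$

**Media.** Each $u\in U$ owns one *key medium* and $t^8$ *ad media*, all with ladder $C$. The ad media are mutually independent. Each has a *type*: it is *informative* with probability $t^{-4}$, and *dull* otherwise.

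An informative medium draws its own copy of $(\tau,Z)$ and sets $X_i:=\eta(Z_i+i/t)$. A dull medium sets $X_i:=\eta(E[Z_i]+i/t)$. Each ad medium also draws an independent uniform threshold in $(0,1]$. It *succeeds* at the first slot $i$, if any, for which $X_i$ reaches the threshold. Only this slot matters, so the realization has finite support.

**Observations and objective.** After $s\ge1$ slots of an ad medium are bought, one observes its type and which of these slots, if any, succeeded. If the medium is informative, one also observes $\tau_s$.

Let $K(x)$ be the set of elements whose key medium has at least one slot in $x$. We say that $x$ *unlocks* if $T\subseteq K(x)$ or $|K(x)|\ge t^4$. An allocation that unlocks also reveals the types of all ad media.

Let $A(x)$ be the set of elements that own an ad medium which has succeeded within $x$, and let $f(x):=h_T(A(x))$.

Call this instance $I_T$. The reference instance $I_0$ uses $h_0$ instead, and unlocks only if $|K(x)|\ge t^4$. All these instances have the same media, the same distribution of realizations, and size $n=O(t^{13})$.

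**Lemma 5.** *The instances $I_T$ and $I_0$ are adaptive monotone submodular.*

*Proof.* Key media have $\Delta=0$. Let $v$ be an ad medium owned by $u$, let $s=x(v)$, and let $h$ be the set function of the instance. Then
$$\Delta(v,i\mid x)=P_s\cdot\big(h(A(x)\cup\{u\})-h(A(x))\big),\tag{10}$$
where $P_s$ is the conditional probability that $v$ succeeds at one of the slots $s+1,\dots,i$. The second factor is nonnegative and nonincreasing in $x$.

If $s\ge i$ or $v$ has already succeeded, then $P_s=0$. Otherwise $P_s=Q_s/(1-X_s)$, where $Q_s$ is the expectation of $X_i-X_s$ given the type and, for an informative medium, $\tau_s$. The value $P_0=\eta(E[Z_i]+i/t)$ is the same for both types, so it does not depend on whether $x$ unlocks.

For $s<i$ and both types, $Q_{s+1}\le Q_s-\eta/t$. For informative media this is Lemma 4(a). Since $Q_s$ and $X_s$ are $O(\eta)$,
$$\frac{Q_{s+1}}{1-X_{s+1}}\le Q_s-\frac\eta t+O(\eta^2)\le\frac{Q_s}{1-X_s}$$
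for large $t$. Thus $P_s$ is nonincreasing in $s$. □

**Lemma 6.** *In $I_T$, some strictly feasible policy has value $1-o(1)$.*

*Proof.* The policy first buys the keys of $T$ at cost $tC(1)$. A *run* buys slots of a fresh informative medium up to slot $\tau$. For each $u\in T$ in turn, the policy performs runs on media of $u$ until one succeeds. It stops early if it lacks such a medium or cannot afford the next slot.

The runs are independent and identically distributed, and their costs are bounded. Each succeeds with probability $p=E[X_\tau]=\Theta(\eta)$, and $p\ge\eta\beta E[C(\tau)]$ by Lemma 4(c). Let $N:=\lceil(1+t^{-1/3})t/p\rceil=\Theta(t^3)$.

The number of successes in $N$ runs has mean at least $t+t^{2/3}$ and variance $O(t)$. Their total cost has mean at most $(1+t^{-1/3})t^3/\beta+O(1)$ and variance $O(t^3)$. The number of informative media of an element has mean $t^4$ and variance at most $t^4$. By Chebyshev's inequality, with probability $1-o(1)$, each $u\in T$ has at least $N$ informative media, and $N$ runs yield at least $t$ successes at cost at most $k-tC(1)$. In that case the policy obtains $h_T(T)$. □

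**Lemma 7.** *Let $x$ be the output of a feasible policy in $I_0$, and let $c'$ be the amount it spends on ad media. Then*
$$h_0(A(x))\le1-e^{-c'/t^3}+\zeta$$
*for a random variable $\zeta\ge0$ with $E[\zeta]=o(1)$, uniformly over policies.*

*Proof.* Call the execution *bad* if it unlocks or buys a slot of an informative medium. By Markov's inequality, it unlocks with probability at most $k/(t^4C(1))=o(1)$. Before unlocking, each ad medium tried for the first time is informative with conditional probability $t^{-4}$. At most $k/C(1)$ media are tried in expectation. Hence the execution is bad with probability $o(1)$.

Now condition on all types, and view the purchases slot by slot. Let $R$ count the successes of dull media. Let $\Lambda$ be the sum, over the purchased slots of dull media, of the conditional success probability at the time of purchase. Slot $j$ contributes at most $(X_j-X_{j-1})/(1-X_b)$. Thus Lemma 4(b) gives $\Lambda\le(1+o(1))\eta c'$. Since $R-\Lambda$ is a sum of martingale differences, $E[(R-\Lambda)^2]\le E[\Lambda]$. Averaging over the types, we get $E|R-\Lambda|=O(\sqrt t)$.

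If the execution is not bad, then $|A(x)|\le R\le\Lambda+|R-\Lambda|$. Moreover, $h_0(A)\le1-e^{-|A|/(t-1)}$, and $1-e^{-z}$ is increasing and $1$-Lipschitz for $z\ge0$. The claim follows with
$$\zeta:=\mathbf 1[\text{bad}]+\frac{|R-\Lambda|}{t-1}+o(1)\,\frac{c'}{t^3}.\qquad\square$$

**Theorem 3.** *Fix a ladder $C$ and $\varepsilon>0$. Consider an algorithm that is feasible on every instance and makes at most $2^{n^{1/30}}$ queries for large $n$. There is an instance, with ladder $C$ for all media, on which its value is less than $1-e^{-1/\beta(C)}+\varepsilon$ times that of some strictly feasible policy.*

*Proof.* By Lemma 7 and Jensen's inequality, the value of the algorithm in $I_0$ is at most $1-e^{-1/\beta}+o(1)$.

Fix the realization and the seed, and consider the execution in $I_0$. Count each allocation it visits as a further query. There are at most $2^{\sqrt t}$ queries in total for large $t$. By (10), the answer to a query at $x$ can differ in $I_T$ only in two ways. Either $h_T$ and $h_0$ differ on $A(x)$ or on some $A(x)\cup\{u\}$, or $T\subseteq K(x)$ although $|K(x)|<t^4$.

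Choose $T$ uniformly at random. By (9), the two functions differ on a fixed set with probability at most
$$\binom t{\ell+1}\Big(\frac{t\ln t}{t^5}\Big)^{\ell+1}\le t^{-\sqrt t}.$$
A fixed set of fewer than $t^4$ elements contains $T$ with probability at most $t^{-t}$. Hence the executions in $I_0$ and $I_T$ coincide, including their final objective values, except with probability $2^{\sqrt t}(t^5+2)\,t^{-\sqrt t}=o(1)$.

Since $f$ is bounded, there is a set $T$ for which the value of the algorithm in $I_T$ exceeds its value in $I_0$ by at most $o(1)$. Lemma 6 completes the proof. □

### 4.3 Strict budget

**Theorem 4.** *Fix $\varepsilon>0$. Consider an algorithm that is strictly feasible on every instance and makes at most $2^{n^{1/30}}$ queries for large $n$. There is a unit-cost instance on which its value is less than $\frac{\alpha}{1+\alpha}+\varepsilon$ times that of some strictly feasible policy.*

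*Proof.* Fix $b$ and $q\in(0,1)$, and put $\alpha_b:=1-e^{-1/\beta_b}$. Build $I_T$ and $I_0$ from the unit-cost ladder with $b$ slots, and make two additions.

First, add an independent bit that makes the market *open* with probability $q$ and *closed* otherwise. The bit is observed when $x$ unlocks or $A(x)\ne\emptyset$. Let $H$ be the set function of the instance if the market is open, and let $H(A):=\min\{|A|,1\}/t$ if it is closed. Second, add a medium $v^*$ with $k-t$ unit-cost slots. The objective becomes
$$f(x):=H(A(x))+q\alpha_b\cdot\mathbf 1[x(v^*)=k-t].$$

While the bit is unobserved, $A(x)$ is empty, and every element has marginal value $1/t$ in both markets. Hence (10) holds with $h=H$ for every realization. Also $\Delta(v^*,i\mid x)=q\alpha_b\cdot\mathbf 1[x(v^*)<i=k-t]$. So the instances remain adaptive monotone submodular. The proof of Lemma 7 and the comparison of $I_0$ with $I_T$ apply unchanged.

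In $I_T$, a policy can buy the keys of $T$ at cost $t$ and learn the bit. It then follows Lemma 6 if the market is open, and buys all of $v^*$ otherwise. Its value is $q+(1-q)q\alpha_b-o(1)$.

In $I_0$, let $\mathcal E$ be the event that the algorithm buys more than $t$ slots outside $v^*$. Its first $t$ such slots cannot unlock, and they include a success with probability $O(t\eta)=o(1)$. Without such a success, the occurrence of $\mathcal E$ is decided without seeing the bit. Therefore
$$\Pr[\mathcal E\text{ and open}]\le q\Pr[\mathcal E]+o(1).$$

On $\mathcal E$, strict feasibility prevents the completion of $v^*$. By Lemma 7, the objective is then at most $\alpha_b+o(1)+\zeta$ in an open market, and it is at most $1/t$ in a closed one. Outside $\mathcal E$ we have $c'\le t$, so the objective is at most $q\alpha_b+o(1)+\zeta$. In total, the value of the algorithm is at most $q\alpha_b+o(1)$.

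For some $T$, the ratio in $I_T$ is thus at most
$$\frac{\alpha_b}{1+(1-q)\alpha_b}+o(1).$$
By Lemma 1, $\alpha_b\to\alpha$. Choosing $b$ large, $q$ small, and then $t$ large proves the theorem. □

**Remark 1.** *In all these instances, $A(x\vee y)=A(x)\cup A(y)$ and $A(x\wedge y)\subseteq A(x)\cap A(y)$, where $\wedge$ is the componentwise minimum. Hence the hardness persists if $f$ must also be monotone and lattice submodular for every single realization.*

## 5 Bipartite influence model

In this model, media and customers form a bipartite graph. For each edge $vu$, slot $i$ of medium $v$ influences customer $u$ with probability $q_{vu}(i)$, and all these trials are independent. The trials of purchased slots are observed, and $f$ counts the influenced customers. This objective is adaptive monotone submodular [Hatano *et al.*, 2016].

Independence reduces the worth of pulling out from $e$ to $2$. Fujii and Sakaue [2019] found the same factor for set functions in the bipartite triggering model, and our example below adapts their star example.

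**Theorem 5.** *In the bipartite influence model, the worst-case approximation ratio of Policy 1 is at least $1-e^{-1/2}$ and at most $1/2$, for every tie-breaking rule.*

*Proof.* For the lower bound, let $x=x_s$ and condition on $x$ and $\psi_x$. Consider an edge $vu$ whose customer is not yet influenced. Let $J_{vu}$ be the first slot after $x(v)$ whose trial on $vu$ succeeds, or $\infty$ if there is none. Put $F_{vu}(i):=\Pr[J_{vu}\le i]$. With sums over such edges,
$$f(x^\star)-f(x)\le\sum_{vu}\mathbf 1[J_{vu}\le x^\star(v)],\qquad\Delta(v,i\mid x)=\sum_uF_{vu}(i).$$

Fix one edge and drop the subscripts. Condition further on the seed of $\pi^\star$ and on all trials of the other edges. Let $m$ be the value that $x^\star(v)$ would take if all trials of this edge failed. If $J>m$, then $x^\star(v)=m$. If $J\le m$, then $x^\star(v)\ge J$. Hence $\Pr[J\le x^\star(v)]=F(m)$, whereas
$$E[F(x^\star(v))]\ge F(m)(1-F(m))+\sum_{i=1}^m(F(i)-F(i-1))F(i)\ge F(m)-\frac{F(m)^2}2\ge\frac{F(m)}2.$$
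Summing over the edges and removing the conditioning gives
$$f_{\rm avg}(\pi^\star)\le E[f(x_s)]+2E\Big[\sum_v\Delta(v,x^\star(v)\mid x_s)\Big].$$
This implies (4) with $2$ in place of $\beta$, and hence the ratio $1-e^{-1/2}$.

For the upper bound, take $2N$ media, each with one private customer and $b\ge3$ unit-cost slots, and let $k=Nb$. On every edge, set $q(1)=0$ and $q(i)=1/(b-i+1)$ for $i\ge2$. The first successful slot is then uniform on $\{2,\dots,b\}$.

For an unused medium, the ratio in Step 2 is $(i-1)/((b-1)i)$, which is uniquely maximized at $i=b$. So Policy 1 buys $N$ whole media and influences $N$ customers. A policy that leaves each medium at its first success spends $(b+2)/2$ per customer on average. By the law of large numbers, it influences $(1-o(1))\,2Nb/(b+2)$ customers within the budget as $N\to\infty$. The ratio tends to $(b+2)/(2b)$. This is below $1-1/e$ already for $b=8$, and it tends to $1/2$ as $b\to\infty$. □

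## 6 Conclusion

We determined the approximability of adaptive submodular maximization over an integer lattice. With the budget imposed in expectation, the threshold is $1-e^{-1/\beta(C)}$ for each price ladder $C$, and $1-e^{-1/e}$ over all ladders. With a strict budget, it is $(e^{1/e}-1)/(2e^{1/e}-1)$. Feedback inside a block can be worth a factor of $e$, but in the worst case no efficient policy benefits from it.

Two questions remain. Our hard instances let some media reveal information about others, so they leave open what sensitive policies can achieve for general objectives when the media are observed independently. The exact ratio of the insensitive policy in the bipartite influence model is also open.
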